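\documentclass[runningheads]{llncs}
\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amssymb}
\numberwithin{theorem}{section}
\numberwithin{lemma}{section}
\numberwithin{proposition}{section}
\numberwithin{definition}{section}
\numberwithin{remark}{section}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\val}{\operatorname{val}}

\begin{document}
\title{The Optimal Trade-off for Maximizing Modular plus Non-monotone Submodular Functions under Down-closed Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Optimal Trade-off for Submodular plus Modular Sums}
\institute{}
\maketitle

\begin{abstract}
Let $f$ be a non-negative submodular function and $\ell=\ell^++\ell^-$ a modular function, split into its positive and negative parts. We maximize the sum $F+L$ of their extensions over a solvable down-closed polytope, and ask for which coefficients one can guarantee $F(\x)+L(\x)\geq\alpha f(O)+\gamma_+\ell^+(O)+\gamma_-\ell^-(O)$ against every feasible set $O$. Sun, Wu, Xu and Zhou obtained $(\alpha,\gamma_+,\gamma_-)=(1/e,1/e,1)$. We characterize the whole attainable region by a variational formula. For every fixed $\epsilon$, a single polynomial-time algorithm attains all triples of the region up to $\epsilon$. Every other triple requires exponentially many value queries, even for partition matroids. A recent inequality of Aggarwal and Du then gives part of the boundary in closed form. It contains $(2\sqrt3-3,\,4-2\sqrt3,\,1)\approx(0.464,0.536,1)$. With one coefficient $\gamma$ for all of $\ell$, the optimal $\alpha$ is $1-\gamma$ for $\gamma\geq(1+\sqrt3)/4\approx0.683$, which was previously known for $\gamma\geq e/(e+1)\approx0.731$.

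\keywords{Submodular maximization \and Modular function \and Down-closed polytope \and Online linear optimization \and Symmetry gap}
\end{abstract}

\section{Introduction}
Many selection problems combine a utility that has diminishing returns with a price or a reward for each element. Their objective is the sum of a non-negative submodular function $f$ and a modular function $\ell$. This sum is submodular, but it can be negative, so the usual approximation results do not apply to it.

The standard approach to constrained submodular maximization is to optimize the multilinear extension and then round. Continuous greedy gives $1-1/e$ for monotone objectives \cite{CCPV11}, and its measured variant gives $1/e$ for non-monotone ones over down-closed polytopes \cite{FNS11}. A series of works raised the second ratio to $0.401$ \cite{BF24}, then to $4/9$ by Aggarwal and Lu \cite{AL26}, and then to $\alpha_0=2\sqrt3-3$ by Aggarwal and Du \cite{AD26}. The upper bound fell from $0.478$ \cite{GV11} to $8/17$ \cite{FK26} and $0.47044$ \cite{AL26}. Chen, Gao, Lin, Sun and Zhang \cite{CGLSZ} recently identified the optimal ratio as a variational constant $\chi\in[\alpha_0,0.47044]$. This settles the case $\ell=0$.

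When $\ell$ is present, the terms receive separate coefficients. For monotone $f$, Sviridenko et al.\ \cite{SVW17} obtained $1-1/e$ on $f$ and $1$ on $\ell$, and Feldman \cite{Fel21} removed their guessing step. For non-monotone $f$ the sign of $\ell$ matters. Let $\ell^+\geq0$ and $\ell^-\leq0$ collect its positive and negative weights. We say that a point $\x$ attains $(\alpha,\gamma_+,\gamma_-)\in[0,1]^3$ \emph{up to $\epsilon$} if every feasible set $O$ satisfies
\begin{equation}\label{eq:goal}
F(\x)+L(\x)\geq(\alpha-\epsilon)f(O)+(\gamma_+-\epsilon)\ell^+(O)+(\gamma_-+\epsilon)\ell^-(O).
\end{equation}
Lu et al.\ \cite{LYG21} obtained $\alpha=1/e$ and $\gamma_-=1$ for non-positive $\ell$. Sun, Wu, Xu and Zhou \cite{SWXZ22} allowed both signs. Their main theorem has coefficient $1/e$ on $f(OPT)$ and $\frac{\beta-e}{e(\beta-1)}$ on $\ell(OPT)$, where $\beta=\ell^+(OPT)/|\ell^-(OPT)|$. In our notation this is the triple $(1/e,1/e,1)$.

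Bodek and Feldman \cite{BoF22} studied the unconstrained problem, and Qi \cite{Qi22} gave the strongest results we know for matroids. For non-negative $\ell$ he obtained $(\alpha,\gamma_+)=(1/e,1-1/e)$ and $(0.384,0.6)$. He proved that $\alpha+\gamma_+\leq1$ is necessary. For mixed signs with $\gamma_+=\gamma_-=\gamma$, he matched this bound when $\gamma\geq e/(e+1)$, and obtained $\alpha=0.280$ at $\gamma=0.7$. He also handled costs by guessing their total and imposing it as a budget. Applying \cite{CGLSZ} to $f+\ell^+$ under such a budget gives $(\chi,\chi,1)$, but does not determine how the three coefficients trade against each other.

\subsection{Our Contribution}
We determine this trade-off. It is the convex set $\cR\subseteq[0,1]^3$ of Definition~\ref{def:test}.

\begin{theorem}{(Informal)}
For every fixed $\epsilon>0$, a polynomial-time algorithm finds a feasible point that, with high probability, attains all triples of $\cR$ simultaneously up to $\epsilon$.
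\end{theorem}

The exponent of the running time depends on $\epsilon$, and we have no closed form for all of $\cR$; none is known to us even for $\chi$. A large part of the boundary, however, is explicit and can be reached in time polynomial in $1/\epsilon$. Let $\alpha^*(\gamma_+,\gamma_-)$ be the largest $\alpha$ with $(\alpha,\gamma_+,\gamma_-)\in\cR$.

\begin{theorem}{(Informal)}
If $1-\gamma_+\leq\alpha_0\gamma_-$, then $\alpha^*(\gamma_+,\gamma_-)=1-\gamma_+$. In particular, in the notation of \cite{SWXZ22} and up to $\epsilon$, one can guarantee
$$F(\x)+L(\x)\geq(2\sqrt3-3)\cdot f(OPT)+\frac{(4-2\sqrt3)\beta-1}{\beta-1}\cdot\ell(OPT).$$
\end{theorem}

For example, the optimal coefficient at $\gamma_+=\gamma_-=0.7$ is exactly $0.3$. Our last result shows that no further triple can be attained.

\begin{theorem}{(Informal)}
Every triple outside $\cR$ requires exponentially many value queries, even for partition matroids.
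\end{theorem}

The closest work is \cite{CGLSZ}. Our tests are their balanced tests with signed weights added, and our lower bound adapts their version of Vondr\'ak's symmetry gap argument \cite{Von13}. We also follow their outline for reducing to finitely many variables: round the large coordinates, scale the small ones together, omit an intermediate range, and repair balance. The use of online learning comes from \cite{PA24,AL26,AD26}.

Our algorithm differs from theirs in that it solves no program for a target ratio. It collects points that satisfy a fixed list of linear conditions on average, and this one collection serves every triple. The modular term requires us to treat the two signs differently, and to control errors when $f$ is far larger than $f+\ell$. The first and third theorems use no result of \cite{CGLSZ} or \cite{AD26}. The second is a short consequence of the inequality of \cite{AD26} and of Qi's example.

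\subsection{Organization}
Section~\ref{sec:pre} fixes notation and defines $\cR$. Section~\ref{sec:analysis} presents the algorithm and analyzes it in three steps. Section~\ref{sec:add} derives the explicit values, Section~\ref{sec:hard} proves the lower bound, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
The ground set $\cS$ has $n$ elements. The submodular function $f:2^{\cS}\to\mathbb{R}_{\geq0}$ is given by a value oracle, and $\ell$ is given by its vector of weights. We write $|\ell|=\ell^+-\ell^-$. The random set $R_\x$ contains each $s$ independently with probability $\x(s)$. The extensions are $F(\x)=\E[f(R_\x)]$ and $L(\x)=\langle\ell,\x\rangle$. The polytope $\cP\subseteq[0,1]^n$ is down-closed and solvable, that is, linear functions can be maximized over it in polynomial time. A set $O$ is feasible if $\one_O\in\cP$. The symbol $\odot$ denotes the coordinate-wise product.

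Let $\tau$ be the largest of the numbers $f(\emptyset)$, $f(\{s\})$ and $|\ell(s)|$. All values of $f$ lie in $[0,n\tau]$. By Hoeffding's inequality \cite{Hoe63}, polynomially many samples estimate a value or a partial derivative of $F$ within $\tau/\mathrm{poly}(n)$, with exponentially small failure probability.

A $C^2$ function on a box is \emph{DR} if all entries of its Hessian are non-positive. Such a function has non-increasing partial derivatives, is concave along non-negative directions, and is submodular on the vertices of the box. Composition with an affine map whose matrix is non-negative preserves the property. The function $F$ is DR, and since $F(\zero)\geq0$,
\begin{equation}\label{eq:ray}
F(\y)\leq tF(\y/t)\qquad(t\geq1).
\end{equation}
We need three known lemmata.

\begin{lemma}\label{lem:lovasz}
Suppose that a random set $R$ contains each element of $O$ with probability at least $1-a$, and each other element with probability at most $b$. Then $\E[f(R)]\geq(1-a-b)f(O)$. No independence is required.
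\end{lemma}
\begin{proof}
Convexity of the Lov\'asz extension \cite{Lov83} gives $\E[f(R)]\geq\int_0^1f(\{s:\Pr[s\in R]>t\})\,dt$. For $b<t<1-a$ the integrand is $f(O)$. \qed
\end{proof}

\begin{lemma}\label{lem:half}
If $\zero\leq\y\leq\x$, then $F(\y)\leq4F(\x/2)$.
\end{lemma}
\begin{proof}
A uniformly random set achieves in expectation a quarter of the maximum of a non-negative submodular function \cite{FMV11}. Apply this to $S\mapsto F(\x\odot\one_S)$ and use multilinearity. \qed
\end{proof}

\begin{lemma}{(Online conditional gradient \cite{HK12,Haz16})}\label{lem:online}
There is a deterministic learner that chooses $\x_t\in\cP$ from $\g_1,\dots,\g_{t-1}$, using one linear optimization per round, with the following property. For every sequence with $\|\g_t\|_2\leq\Gamma$ and every $\mathbf{o}\in\cP$,
$$\frac1T\sum_{t=1}^T\langle\g_t,\mathbf{o}-\x_t\rangle\leq\mathcal{O}(\Gamma\sqrt n\,T^{-1/4}).$$
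\end{lemma}

We now define the region. Think of $k$ blocks of elements, where a hidden solution occupies a fraction $q_j$ of block $j$ and has modular value $\lambda_j$ there. The variables $u_j$ and $v_j$ are the selected fractions of the hidden part and of the rest of the block. Throughout, $w_j=q_ju_j+(1-q_j)v_j$, and
$$X_j=(1-q_j)\partial_{u_j}-q_j\partial_{v_j}.$$
Note that $X_j$ annihilates every function of $w$.

\begin{definition}\label{def:test}
A \emph{test} $\mathcal{T}=(q,J,\lambda)$ consists of $q\in(\mathbb{Q}\cap(0,1))^k$ for some $k\geq1$, weights $\lambda\in\mathbb{R}^k$, and a non-negative $C^2$ DR function $J(u,v)$ on $[0,1]^{2k}$. The function must be \emph{balanced}: $X_jJ=0$ for all $j$ on the diagonal $u=v$. Put
$$\val(\mathcal{T})=\max_{\zero\leq w\leq q}\Big[J(w,w)+\sum_j\lambda_jw_j/q_j\Big].$$
The region $\cR$ consists of the triples in $[0,1]^3$ such that every test satisfies
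\begin{equation}\label{eq:region}
\val(\mathcal{T})\geq\alpha J(\one,\zero)+\gamma_+\sum_j\lambda_j^++\gamma_-\sum_j\lambda_j^-,
\end{equation}
where $\lambda_j^+=\max\{\lambda_j,0\}$ and $\lambda_j^-=\min\{\lambda_j,0\}$.
\end{definition}

The set $\cR$ is closed and convex. To remove small positive Hessian entries we will use
\begin{equation}\label{eq:W}
W(w)=(k+2)^2-\Big(1+\sum_{j=1}^kw_j\Big)^2.
\end{equation}
It satisfies $1\leq W\leq(k+2)^2$. All its first and second partial derivatives in $(u,v)$ are at most $-q_*^2$, where $q_*=\min_j\min\{q_j,1-q_j\}$.

\section{Analysis}\label{sec:analysis}
Fix $\epsilon\in(0,1)$ and put $\kappa=1/\lceil100/\epsilon\rceil$. The algorithm has $1/\kappa$ \emph{levels}, defined by thresholds $\kappa=\delta_1>\delta_2>\cdots$ that are reciprocals of integers. Level $i$ uses $\delta=\delta_i$, $\delta'=\delta_{i+1}$, $h=\kappa\delta$, and two integers $Q$ and $I$ with $Q+1<\kappa/\delta'$. All levels share an accuracy $\xi\leq\kappa$. These constants depend only on $\epsilon$, and we choose them at the end of Section~\ref{sec:aux}.

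\paragraph{Classes.}
Fix a level and $\x\in\cP$. We assign a multiplier $\mathbf{c}(s)$ to each element, and write $\x'=\mathbf{c}\odot\x$.
\begin{itemize}
\item An element is \emph{small} if $\x(s)\leq\delta'$. Then $\mathbf{c}(s)=1-\kappa$. The small elements form the class $\cS_0$.
\item It is \emph{intermediate} if $\delta'<\x(s)\leq\delta$. Then $\mathbf{c}(s)=0$.
\item It is \emph{large} if $\x(s)>\delta$. Then $\mathbf{c}(s)$ is chosen so that $\x'(s)=h(\lfloor\x(s)/h\rfloor-1)$. Thus $1-2\kappa\leq\mathbf{c}(s)\leq1$ and $\x'(s)+h\leq\x(s)$.
\end{itemize}
Large elements are grouped by the value of $\x'(s)\in\{h,2h,\dots,1-h\}$ and by whether $\ell(s)\geq0$. This gives $m=2(1/h-1)$ possibly empty classes $\cS_1,\dots,\cS_m$. Let $q_j$ be the value that labels $\cS_j$; it does not depend on $\x$. The point $\y_\x[w,p]$ equals $w_j$ on $\cS_j$ for $j\geq1$, equals $p\x'$ on $\cS_0$, and is zero on intermediate elements.

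\paragraph{Fields.}
Divide each side of the box $Z=[h/3,1-h/3]^m\times[h/3,Q+1]$ into $I$ equal parts. The list $\g^1(\x),\dots,\g^d(\x)$ contains the following vectors and their negatives, for every level.
\begin{enumerate}
\item[(V1)] The constant vectors $\ell^+$ and $\ell^-$.
\item[(V2)] The vectors $\mathbf{c}\odot\one_{\cS_j}\odot\nabla F(\y_\x[w,p])$, for $0\leq j\leq m$ and all grid points $(w,p)$ of $Z$.
\item[(V3)] A vector $\nu$ supported on $\cS_0$, similar to one used in \cite{AD26}. Let $\mathbf{b}=\y_\x[\one,Q+1]$, and put $f_\x(S)=F(\mathbf{b}+(1-\kappa)\one_S)-F(\mathbf{b})$ for $S\subseteq\cS_0$. Order $\cS_0$ by non-increasing $\x(s)$. Then $\nu(s)$ is the marginal value in $f_\x$ of $s$ with respect to its predecessors.
\end{enumerate}
The number $d$ depends only on $\epsilon$. Every entry has absolute value at most $n\tau$ and can be estimated by sampling.

\paragraph{Candidates.}
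The point $\x/2$ is a \emph{candidate} of $\x$. So is every $\y$ with $\zero\leq\y\leq\x$ that has the following form at some level. It is constant on each large class and zero on the intermediate elements. It equals $\x$ on the small elements with $\ell(s)\geq0$, and it is proportional to $\x$ on the small elements with $\ell(s)<0$.

\begin{algorithm}[htbp]
\caption{\textsc{Balanced Search}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $f$, $\ell$, $\cP$, $\epsilon$.
\ENSURE a point $\y\in\cP$ and a lower estimate $V$ of its value.
\STATE $\mathcal{X}\leftarrow\emptyset$.
\FOR{each $\omega$ in a $\xi/(4n^2)$-net, in the $1$-norm, of the probability simplex in $\mathbb{R}^d$}
\STATE Run the learner of Lemma~\ref{lem:online} for enough rounds to make its bound at most $\xi\tau/4$. In round $t$, feed it an estimate of $\sum_i\omega_i\g^i(\x_t)$ with error at most $\xi\tau/(4n)$ per entry.
\STATE Add all the points $\x_t$ to $\mathcal{X}$.
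\ENDFOR
\STATE Estimate $F+L$ within $\kappa\tau$ on a $\kappa/(2n^2)$-net, in the maximum norm, of the candidates of the points of $\mathcal{X}$.
\STATE Return the point $\y$ with the largest estimate, and $V\leftarrow$ that estimate minus $\kappa\tau$.
\end{algorithmic}
\end{algorithm}

The simplex has constant dimension. At each level, the candidates of a point are parametrized by a box of constant dimension. Hence Algorithm~\ref{alg} runs in polynomial time for fixed $\epsilon$. Its output is feasible because $\cP$ is down-closed.

\subsection{Function Estimation}
Let $B$ be the maximum of $F+L$ over all candidates of points of $\mathcal{X}$. The first lemma says that our fields cannot distinguish a feasible set from a suitable mixture of the visited points. It is a minimax argument in the spirit of Blackwell \cite{Bla56}.

\begin{lemma}\label{lem:mu}
With probability at least $1-n^{-2}$, both of the following hold. First, $F(\y)+L(\y)\geq V\geq B-3\kappa\tau$. Second, for every feasible $O$ there is a distribution $\mu$ on $\mathcal{X}$ with
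\begin{equation}\label{eq:mu}
\big|\E_{\x\sim\mu}\langle\g^i(\x),\one_O-\x\rangle\big|\leq\xi\tau\qquad(1\leq i\leq d).
\end{equation}
\end{lemma}
\begin{proof}
Using fresh samples each time, all estimates have the required accuracy with the stated probability. The partial derivatives of $F+L$ are bounded by $2n\tau$. The net of candidates therefore loses at most $\kappa\tau$, and the first claim follows.

For $\omega$ in the net of the simplex, the average of $\sum_i\omega_i\langle\g^i(\x_t),\one_O-\x_t\rangle$ over its run is at most $\xi\tau/2$. Every inner product is bounded by $n^2\tau$ in absolute value. So for every $\omega$ in the simplex, some $\x\in\mathcal{X}$ makes this sum at most $\xi\tau$. By the minimax theorem, one distribution $\mu$ satisfies $\E_\mu\langle\g^i(\x),\one_O-\x\rangle\leq\xi\tau$ for all $i$. The list is closed under negation, which gives \eqref{eq:mu}. \qed
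\end{proof}

\subsection{Auxiliary Function}\label{sec:aux}
We condition on the event of Lemma~\ref{lem:mu}, fix a feasible $O$, and turn $\mu$ into a test. Our aim is to prove that every triple of $\cR$ satisfies
\begin{equation}\label{eq:B}
B\geq\alpha f(O)+\gamma_+\ell^+(O)+\gamma_-\ell^-(O)-25\kappa M,
\end{equation}
where $M=\tau+f(O)+|\ell|(O)$. This is trivial if $M=0$ or $B>M$. We therefore rescale and assume $M=1$ and $B\leq1$ until \eqref{eq:B} is proved.

By (V1), $\E_\mu\langle|\ell|,\x\rangle\leq1+2\xi\leq2$. As $\x/2$ is a candidate, $\E_\mu F(\x/2)\leq B+1\leq2$. Lemma~\ref{lem:half} now gives
\begin{equation}\label{eq:scale}
\E_\mu\max_{\zero\leq\y\leq\x}F(\y)\leq8.
\end{equation}

Fix a level, and put $\mathbf{o}'=\mathbf{c}\odot\one_O$. For $z=(u,v)\in[0,1]^{2m}$, $a\in[0,1]$ and $p\in[0,\kappa/\delta']$, define a point of the cube by
$$\y_\x(z,a,p)(s)=\begin{cases}
\mathbf{o}'(s)u_j+(1-\mathbf{o}'(s))v_j,&s\in\cS_j,\ j\geq1,\\
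a\,\mathbf{o}'(s)+p\,\x'(s),&s\in\cS_0,\\
0,&\text{otherwise.}
\end{cases}$$
The auxiliary function is $\Phi(z,a,p)=\E_\mu F(\y_\x(z,a,p))$. It is a non-negative DR polynomial. Observe that $\y_\x(w,w,0,p)=\y_\x[w,p]$ does not depend on $O$. Writing partial derivatives as subscripts, set
$$A^\circ=\Phi(z,0,p),\qquad G^\circ=\Phi(z,1,p)-\Phi(z,0,p),\qquad K^\circ=\Phi_a(z,0,p).$$

We smooth these functions along the diagonal. Let $\zeta_0$ and the entries of $\zeta=(\zeta_1,\dots,\zeta_m)$ be independent, with a fixed $C^\infty$ density supported in $[1/3,2/3]$. For a function $H$ put
$$\overline H(u,v,p)=\E\,H\big((1-h)u+h\zeta,\ (1-h)v+h\zeta,\ p+h\zeta_0\big).$$
With $\eta=Q^{-2}$, define on $[0,1]^{2m}\times[0,Q]$
$$A=\overline{A^\circ}+\eta p,\qquad G=\overline{G^\circ}+\eta,\qquad K=\overline{K^\circ}+\eta.$$

\begin{definition}
Smooth functions $A,G,K$ on $[0,1]^{2m}\times[0,Q]$ are \emph{$C$-regular} if the following hold.
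\begin{enumerate}
\item[(R1)] $A$ and $A+G$ are non-negative, DR, and non-decreasing in $p$.
\item[(R2)] $G$ and $K$ are non-increasing in every variable, and $0\leq G\leq K$.
\item[(R3)] $G$ and all entries of $\nabla G$ and $\nabla G_p$ are at most $C$ in absolute value.
\item[(R4)] The defects $D_0(w,p)=(K-A_p)(w,w,p)$ and $D_j(w,p)=(X_jA)(w,w,p)$, $1\leq j\leq m$, have $C^2$ norm at most $CQ^{-2}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:regular}
There is a constant $C\geq1$, depending only on $\kappa$ and $\delta$, with the following property. For every $Q\geq4$, the functions $A,G,K$ above are $C$-regular whenever $\delta'$, $\xi$ and $1/I$ are small enough in terms of $\kappa,\delta,Q$.
\end{lemma}
\begin{proof}
In this proof, constants in $\mathcal{O}(\cdot)$ depend only on $\kappa$ and $\delta$. Since $\y_\x(z,0,p)\leq(1/\delta+p)\x$, inequalities \eqref{eq:ray} and \eqref{eq:scale} give
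\begin{equation}\label{eq:A}
0\leq A^\circ(z,p)\leq8(1/\delta+p).
\end{equation}
Let $D_0^\circ=\Phi_a-\Phi_p$ and $D_j^\circ=X_j\Phi$, evaluated at $(w,w,0,p)$. By the chain rule,
$$D_j^\circ(w,p)=\E_\mu\sum_{s\in\cS_j}(\mathbf{o}'(s)-\x'(s))\,\partial_sF(\y_\x[w,p])\qquad(0\leq j\leq m).$$
We have $\mathbf{o}'-\x'=\mathbf{c}\odot(\one_O-\x)$. Thus (V2) gives $|D_j^\circ|\leq\xi$ at every grid point.

\emph{Bounds and signs.} The smoothing uses only points $(z,p)$ of the box $Z'=[h/3,1-h/3]^{2m}\times[h/3,Q+1]$. Because $\Phi$ is DR, the functions $G^\circ$, $K^\circ$ and $A^\circ_p$ are non-increasing, and $G^\circ\leq K^\circ$. At the lowest corner of $Z'$, concavity gives $A_p^\circ\leq3A^\circ/h=\mathcal{O}(1)$. This corner comes from a grid point, so $K^\circ\leq A_p^\circ+\xi$ there. Hence all three functions are at most $\mathcal{O}(1)$ on $Z'$.

For a lower bound on $G^\circ$ we use (V3). The function $f_\x$ is submodular and vanishes at $\emptyset$, so $f_\x(O\cap\cS_0)\geq\langle\nu,\one_O\rangle$. By the choice of the order,
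$$\langle\nu,\x\rangle=\int_0^{\delta'}f_\x(\{s\in\cS_0:\x(s)>t\})\,dt\geq-\delta'F(\mathbf{b}).$$
Therefore, on $Z'$ and for small $\delta'$ and $\xi$,
$$G^\circ\geq G^\circ(\one,\one,Q+1)=\E_\mu f_\x(O\cap\cS_0)\geq-8\delta'(1/\delta+Q+1)-\xi\geq-\eta.$$
Next, let $a\in\{0,1\}$. The function $\Phi$ is $\mathcal{O}(Q)$ on $Z'$, concave in $p$, and non-negative at $p=\kappa/\delta'$. So on $Z'$ we have $\Phi_p\geq-\mathcal{O}(Q)/(\kappa/\delta'-Q-1)\geq-\eta$ for small $\delta'$. Smoothing preserves these inequalities, monotonicity and the DR property. This proves (R1) and (R2).

\emph{Derivatives of $G$.} We know that $|G^\circ|=\mathcal{O}(1)$ on $Z'$. First average over $\zeta$ only. The derivative $\partial_{u_j}+\partial_{v_j}$ can be moved onto the density, so it is $\mathcal{O}(1)$. Both of its terms are non-positive, so each is $\mathcal{O}(1)$. Now average over $\zeta_0$ and move all derivatives in $p$ onto its density. This proves (R3).

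\emph{Defects.} Consider the first partial derivatives of $\Phi$ at $(w,w,0,p)$ as functions on $Z$. They are non-increasing, and they are $\mathcal{O}(Q)$ in absolute value. For $\Phi_a$ and $\Phi_p$ the bound was shown above. For $\Phi_{u_j}$ and $\Phi_{v_j}$ it follows from concavity, \eqref{eq:A} and the margin $h/3$.

The oscillation of such a function on a grid cell is the difference between its values at the lowest and the highest corner. The $I^{m+1}$ cells form at most $(m+1)I^m$ diagonal chains, along which these differences telescope. The mean oscillation is thus $\mathcal{O}(Q/I)$. Each $D_j^\circ$ is a combination of two such functions, so
$$\int_Z|D_j^\circ|\leq(Q+1)\big(\xi+\mathcal{O}(Q/I)\big)\leq\eta$$
for small $\xi$ and $1/I$. Finally, $D_j$ is the smoothing of $D_j^\circ$, multiplied by $1-h$ if $j\geq1$. Moving derivatives onto the density bounds its $C^2$ norm by $\mathcal{O}(\int_Z|D_j^\circ|)$. This proves (R4). \qed
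\end{proof}

Regular functions do not yet form a test. They are only approximately balanced, and the small elements are not described by a pair $(u_0,v_0)$. The next lemma repairs both defects.

\begin{lemma}\label{lem:repair}
Let $Q$ be large enough in terms of $q_1,\dots,q_m$, $C$ and $\kappa$, and let $A,G,K$ be $C$-regular. For all $\lambda_0,\dots,\lambda_m$ with $|\lambda_0|\leq2$, there is a test $\mathcal{T}$ with these weights such that $J(\one,\zero)\geq(A+G)(\one,\zero,0)$ and
$$\val(\mathcal{T})\leq\kappa+\max_{\zero\leq w\leq q,\ 0\leq p\leq1}\Big[A(w,w,p)+\lambda_0p+\sum_{j=1}^m\lambda_jw_j/q_j\Big].$$
\end{lemma}
\begin{proof}
Here $z$, $w$ and $q$ refer to the blocks $1,\dots,m$. Asymptotic notation refers to $Q\to\infty$ and is uniform over all $C$-regular functions.

\emph{Step 1: removing the dependence on $a$ and $p$ for large $p$.} Define
$$\theta(p)=\max\{0,1-p/Q\}^4,\qquad\psi(p)=\int_0^p\theta,\qquad\sigma(a)=\varsigma(1-e^{-a/\varsigma}),$$
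where $\varsigma>0$ is chosen below. Then $\theta$ is $C^3$, $-4/Q\leq\theta'\leq0$, $0\leq\theta''\leq12/Q^2$ and $\psi\leq Q$. Write $\widehat H(z,p)=H(z,\psi(p))$. For all $p\geq0$ put
$$J_1(z,a,p)=\widehat A+a\theta\widehat G+\sigma(a)\theta(\widehat K-\widehat G).$$
This function is non-negative and $C^3$. For $p\geq Q$ it depends on $z$ only. By (R2),
$$\partial_aJ_1=\theta\big[(1-\sigma')\widehat G+\sigma'\widehat K\big]$$
is non-increasing in every variable. So all Hessian entries that involve $a$ are non-positive.

Since $0\leq\sigma\leq\varsigma$, we can choose $\varsigma$, depending on $G$ and $K$, so that the last term of $J_1$ contributes at most $Q^{-2}$ to every other entry. It remains to consider $J_2=\widehat A+a\theta\widehat G$. At a given point, freeze $\vartheta=a\theta(p)\in[0,1]$. By (R1), $H=A+\vartheta G$ is DR and non-decreasing in $p$. With the derivatives of $H$ taken at $(z,\psi(p))$,
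\begin{align*}
\partial_{z_i}\partial_{z_j}J_2&=H_{z_iz_j}\leq0,\\
\partial_{z_i}\partial_pJ_2&=\theta H_{z_ip}+a\theta'\widehat G_{z_i}\leq4C/Q,\\
\partial_p^2J_2&=\theta^2H_{pp}+\theta'H_p+2a\theta'\,\partial_p\widehat G+a\theta''\widehat G\leq8|\partial_p\widehat G|/Q+12C/Q^2.
\end{align*}

\emph{Step 2: the last error is small on average.} Let $\Lambda(t)$ be the maximum of $|\partial_p\widehat G(z,p)|$ over all $z$ and all $p\geq0$ in $[t-1,t]$. It is continuous, at most $C$, and zero for $t\geq Q+1$. We claim that
\begin{equation}\label{eq:Lambda}
\int_0^\infty\Lambda(t)\,dt=o(Q).
\end{equation}
Fix $\rho\in(0,1)$ and a finite $\rho$-net $\mathcal{N}$ of $[0,1]^{2m}$ in the $1$-norm. For $Q\geq4$, (R3) shows that $\partial_p\widehat G$ is $C$-Lipschitz in $z$ for this norm and $2C$-Lipschitz in $p$. Suppose that $\Lambda(t)>4C\rho$, with the maximum attained at $(z,p)$. Then some $z'\in\mathcal{N}$ has $\partial_p\widehat G(z',\cdot)\leq-C\rho$ on $[p,p+\rho]$. So the non-increasing function $\sum_{z'\in\mathcal{N}}\widehat G(z',\cdot)$ drops by at least $C\rho^2$ within $[t-1,t+1]$. Its total drop is at most $C|\mathcal{N}|$, so the set of such $t$ has measure at most $2|\mathcal{N}|/\rho^2$. Hence
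$$\int_0^\infty\Lambda\leq4C\rho(Q+1)+2C|\mathcal{N}|/\rho^2.$$
As $\rho$ is arbitrary, \eqref{eq:Lambda} follows.

\emph{Step 3: exact balance.} For a large integer $N$, introduce a block $0$ by
$$q_0=\frac1{N+1},\qquad a=u_0,\qquad p=Nv_0,\qquad t=a+p=w_0/q_0.$$
Its diagonal is $a=q_0t$. Its balance operator is a positive multiple of $\partial_a-\partial_p$, and we write $X_0$ for the latter. For $0\leq j\leq m$ let
$$E_j(w,t)=(X_jJ_1)(w,w,q_0t,(1-q_0)t).$$
If $t\geq Q+1$, then $p\geq Q$, so $E_0=0$ and $E_j=D_j(w,\psi(Q))$ for $j\geq1$. Now consider $t\leq Q+1$, and recall that $\sigma(0)=0$ and $\sigma'(0)=1$. As $N\to\infty$, the function $E_0$ converges in $C^2$ to $\theta(t)D_0(w,\psi(t))$, and $E_j$ converges in $C^2$ to $D_j(w,\psi(t))$. By (R4) we may fix $N$ so that every $E_j$ has $C^2$ norm $\mathcal{O}(Q^{-2})$. We also require $q_0(1+\max K)\leq1/Q$. Put
$$\Delta=(a-q_0t)E_0(w,t)+\sum_{j=1}^m(u_j-v_j)E_j(w,t).$$
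Then $X_j\Delta=E_j$ for all $j$, so $J_1-\Delta$ is balanced. The function $\Delta$ vanishes on the diagonal and has $C^2$ norm $\mathcal{O}(Q^{-2})$ in the variables $(z,a,p)$. For $t\geq Q+1$ it depends on $z$ only.

\emph{Step 4: restoring the DR property.} By Steps 1 and 3 there is $c=\mathcal{O}(1)$ with the following properties. We have $|\Delta|\leq c/Q$. Every Hessian entry of $J_1-\Delta$ that involves $z$ is at most $c/Q$. The entries that involve only $a$ and $p$ are at most
$$\widetilde\Lambda(t)=8\Lambda(t)/Q+cQ^{-2}\min\{1,\max\{0,Q+2-t\}\}.$$
By \eqref{eq:Lambda}, $\int_0^\infty\widetilde\Lambda=o(1)$. Take $W$ and $q_*$ from \eqref{eq:W} for the blocks $1,\dots,m$, and define
$$\Psi(t)=\frac{c(1+t)}{q_*^2Q}+\int_0^t\!\int_{t'}^\infty\widetilde\Lambda(t'')\,dt''\,dt',\qquad J=J_1-\Delta+\Psi(t)W(w).$$
Both $\Psi$ and $\Psi'$ are at least $c/(q_*^2Q)$, and $\Psi''=-\widetilde\Lambda$. So the Hessian entries of $\Psi W$ that involve $z$ are at most $-c/Q$, and the others are at most $-\widetilde\Lambda(t)$. Thus $J$ is DR. It is balanced because $\Psi W$ depends only on $(w,t)$. Moreover $J\geq J_1\geq0$, so $J$ defines a test.

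The point $(\one,\zero)$ of this test has $a=1$ and $p=0$, where $J_1\geq A+G$. At a diagonal point with $w\leq q$ and $t\leq1$ we have $\sigma(a)\leq a\leq q_0$. Therefore
$$J\leq A(w,w,\psi(p))+q_0\max K+(m+2)^2\Psi(1)=A(w,w,\psi(p))+o(1).$$
At such a point also $0\leq t-\psi(p)\leq q_0+2/Q$, so $\lambda_0t=\lambda_0\psi(p)+o(1)$. For large $Q$ the two errors sum to at most $\kappa$. \qed
\end{proof}

We can now fix the constants, one level after another. The threshold $\delta$ determines $h$, $m$, $q$ and the constant $C$ of Lemma~\ref{lem:regular}. Lemma~\ref{lem:repair} then determines $Q\geq1/\kappa$. Lemma~\ref{lem:regular} in turn determines $I$, the next threshold $\delta'$, and an upper bound on $\xi$. We let $\xi$ be the smallest of these bounds and $\kappa$. The numbers $\varsigma$ and $N$ depend on the instance, but the algorithm does not use them.

\subsection{Approximation Guarantee}
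The test has nearly the comparison value of $O$, while its diagonal values correspond to candidates.

\begin{lemma}\label{lem:B}
Inequality \eqref{eq:B} holds for every triple of $\cR$.
\end{lemma}
\begin{proof}
Fix a level. Define $\lambda_j=\E_\mu\sum_{s\in\cS_j}\ell(s)\x'(s)$ for $j\geq1$, and
$$\lambda_0=\E_\mu\sum_{s\in\cS_0}\ell^-(s)\x'(s),\qquad\lambda_*=\E_\mu\sum_{s\in\cS_0}\ell^+(s)\x(s).$$
Then $|\lambda_0|\leq2$. Let $\mathcal{T}$ be the test of Lemma~\ref{lem:repair} with weights $\lambda_0,\dots,\lambda_m$. The reward $\lambda_*$ is left out of the test because the candidates collect all of it.

Let $\zero\leq w\leq q$ and $0\leq p\leq1$. The point $\y=\y_\x[(1-h)w+h\zeta,\,p+h\zeta_0]$ is at most $\x$, and $A(w,w,p)\leq\E F(\y)+\kappa$. Raise $\y(s)$ to $\x(s)$ for all small elements with $\ell(s)\geq0$. The result $\widetilde\y$ is a candidate. The set $R_{\widetilde\y}$ arises from $R_\y$ by adding an independent random set that contains each element with probability at most $\delta'\leq\kappa$. Apply Lemma~\ref{lem:lovasz} to $f(R_\y\cup\cdot)$ and the empty set. Together with \eqref{eq:scale}, this gives $\E F(\widetilde\y)\geq\E F(\y)-8\kappa$.

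The smoothing moves each coordinate of $\y_\x[w,p]$ by at most $\kappa\x(s)$. Hence
$$\E L(\widetilde\y)\geq\lambda_*+\lambda_0p+\sum_{j=1}^m\lambda_jw_j/q_j-2\kappa.$$
Since $F(\widetilde\y)+L(\widetilde\y)\leq B$, Lemma~\ref{lem:repair} yields $\val(\mathcal{T})\leq B-\lambda_*+12\kappa$.

The same lemma gives $J(\one,\zero)\geq\E F(\mathbf{Y})$, where
$$\mathbf{Y}=\y_\x\big((1-h)\one+h\zeta,\ h\zeta,\ 1,\ h\zeta_0\big).$$
Each $\lambda_j$ is a sum of terms of one sign, and $\gamma_+\leq1$. So \eqref{eq:region} implies
\begin{equation}\label{eq:level}
B+12\kappa\geq\alpha\,\E F(\mathbf{Y})+\gamma_+\E_\mu\langle\ell^+,\x'\rangle+\gamma_-\E_\mu\langle\ell^-,\x'\rangle.
\end{equation}

We average \eqref{eq:level} over the $1/\kappa$ levels. For fixed $\x$, an element is intermediate at no more than one level, so the average of $\mathbf{c}(s)$ lies in $[1-3\kappa,1]$. For $s\in O$ we have $\mathbf{Y}(s)\geq(1-h)\mathbf{c}(s)$, whose average is at least $1-4\kappa$. For $s\notin O$ we have $\mathbf{Y}(s)\leq\kappa$. By Lemma~\ref{lem:lovasz}, the average of $\E F(\mathbf{Y})$ is at least $f(O)-5\kappa$. By (V1), the averages of the other two expectations are at least $\ell^+(O)-\xi-6\kappa$ and $\ell^-(O)-\xi$. As $\xi\leq\kappa$, the total loss is at most $25\kappa$. \qed
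\end{proof}

It remains to remove $\tau$ from the error.

\begin{theorem}\label{thm:main}
For every fixed $\epsilon>0$, there is a polynomial-time algorithm that outputs $\x\in\cP$ such that, with probability $1-\mathcal{O}(1/n)$, we have $F(\x)+L(\x)\geq0$ and
$$F(\x)+L(\x)\geq(\alpha-\epsilon)f(O)+(\gamma_+-\epsilon)\ell^+(O)+(\gamma_-+\epsilon)\ell^-(O)$$
for all feasible sets $O$ and all $(\alpha,\gamma_+,\gamma_-)\in\cR$.
\end{theorem}
\begin{proof}
Delete the elements whose singletons are infeasible. For each $c\in\{0\}\cup\{|\ell(s)|:s\in\cS\}$, run Algorithm~\ref{alg} on the elements with $\ell(s)\geq-c$. The restricted polytope is again down-closed and solvable. To the resulting pairs $(\y,V)$ add the empty set and all singletons, with their exact values. Output the point with the largest $V$, and call this number $V^*$. With probability $1-\mathcal{O}(1/n)$, the event of Lemma~\ref{lem:mu} occurs in all runs. The output then has value at least $V^*\geq f(\emptyset)\geq0$.

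Fix $O$ and put $U=f(O)+|\ell|(O)$. If $V^*\geq U$, there is nothing to prove. Otherwise consider the run with $c=\max_{s\in O}|\ell^-(s)|\leq U$, where $c=0$ if $O$ is empty. This run keeps all of $O$. Each of its elements has $f(\{s\})\leq V^*+c$ and $-c\leq\ell(s)\leq V^*$, so its parameter $\tau$ is at most $2U$. Lemmata~\ref{lem:mu} and~\ref{lem:B} give
$$V^*\geq\alpha f(O)+\gamma_+\ell^+(O)+\gamma_-\ell^-(O)-81\kappa U,$$
and $81\kappa\leq\epsilon$. \qed
\end{proof}

\begin{remark}
Since the output value is non-negative, the right-hand side may be divided by $1+\epsilon$. For $\gamma_-=1$ this makes the coefficient of $\ell^-(O)$ exactly $1$, as in \cite{SWXZ22}. For a matroid, swap rounding \cite{CVZ10} turns $\x$ into an independent set $S$ with $\E[f(S)+\ell(S)]\geq F(\x)+L(\x)$.
\end{remark}

\section{Additional Results}\label{sec:add}
We first give a faster algorithm for one triple, and then use it to evaluate $\alpha^*$.

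\subsection{An Explicit Algorithm}
Let $b=\sqrt3/2$, so that $\alpha_0=b/(1+b)$. Define $\pi(r)=1-e^{-r}$ for $r\leq1-b$ and $\pi(r)=r/(b+r)$ otherwise. We apply $\pi$ to vectors coordinate-wise.

\begin{proposition}{(\cite{AD26}, Theorem 4.2 and Section 5.1)}\label{prop:AD}
For every non-negative DR function $F$ on $[0,1]^n$ and every $\x\in[0,1]^n$, there is a vector $\g(\x)$ with
$$\alpha_0F(\mathbf{o})\leq F(\pi(\x))+\alpha_0\langle\g(\x),\mathbf{o}-\x\rangle\qquad\text{for all }\mathbf{o}\in[0,1]^n.$$
Each entry of $\g(\x)$ is an explicit signed combination of partial derivatives of $F$, of total absolute weight at most $9/4$. Sampling one term gives an unbiased estimate of it.
\end{proposition}

\begin{theorem}\label{thm:explicit}
With probability $1-\mathcal{O}(1/n)$, the triple $(\alpha_0,1-\alpha_0,1)$ can be attained up to $\epsilon$ in time polynomial in $n$ and $1/\epsilon$.
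\end{theorem}
\begin{proof}
Put $\mathbf{r}(s)=\pi(\x(s))/\x(s)$, with value $1$ if $\x(s)=0$. On the first branch of $\pi$, this ratio lies in $[1-\x(s)/2,1]\subseteq[0.9,1]$. On the second it equals $1/(b+\x(s))\in[1/(1+b),1]$. Hence $1-\alpha_0\leq\mathbf{r}(s)\leq1$, and in particular $\pi(\x)\leq\x$. For every set $O$,
$$(1-\alpha_0)\ell^+(O)+\ell^-(O)\leq\langle\ell\odot\mathbf{r},\one_O\rangle=L(\pi(\x))+\langle\ell\odot\mathbf{r},\one_O-\x\rangle.$$
Add Proposition~\ref{prop:AD} with $\mathbf{o}=\one_O$. The value of $\pi(\x)$ then falls short of the target by at most $\langle\alpha_0\g(\x)+\ell\odot\mathbf{r},\one_O-\x\rangle$.

The entries of $\alpha_0\g(\x)+\ell\odot\mathbf{r}$ are $\mathcal{O}(n\tau)$. Feed estimates of this vector to the learner of Lemma~\ref{lem:online}. After $\mathrm{poly}(n,1/\epsilon)$ rounds, the average shortfall is at most $\kappa\tau$ for every feasible $O$. Select among the points $\pi(\x_t)$ as in the last line of Algorithm~\ref{alg}, and remove $\tau$ as in the proof of Theorem~\ref{thm:main}. \qed
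\end{proof}

A maximizer of $L$ over $\cP$ has value at least $\ell^+(O)$, by down-closedness. The better of this point and the one above therefore attains $(t\alpha_0,1-t\alpha_0,t)$ up to $\epsilon$ for all $t\in[0,1]$.

\subsection{Exact Values}
The constant $\chi$ of \cite{CGLSZ} is the infimum of $\val(\mathcal{T})/J(\one,\zero)$ over a class of polynomial tests with $\lambda=\zero$. Their Corollary~3 gives a $(\chi-\epsilon)$-approximation in expectation for non-negative submodular functions over a matroid, using polynomially many queries.

\begin{theorem}\label{thm:values}
For all $\gamma_+,\gamma_-\in[0,1]$,
$$\min\{\alpha_0\gamma_-,\,1-\gamma_+\}\leq\alpha^*(\gamma_+,\gamma_-)\leq\min\{\chi,\,1-\gamma_+\}.$$
Moreover, $\alpha^*(\gamma_+,1)=\chi$ for $\gamma_+\leq\chi$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:explicit} and Theorem~\ref{thm:hard} below imply $(\alpha_0,1-\alpha_0,1)\in\cR$. Also $(0,1,0)\in\cR$: in any test, take $w_j=q_j$ if $\lambda_j>0$ and $w_j=0$ otherwise. By convexity, $(t\alpha_0,1-t\alpha_0,t)\in\cR$ for $t\in[0,1]$. Decreasing $\gamma_+$ or increasing $\gamma_-$ preserves \eqref{eq:region}. So $t=\min\{\gamma_-,(1-\gamma_+)/\alpha_0\}$ gives the lower bound.

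The bound $\alpha^*\leq\chi$ follows from the definition of $\chi$. For the other upper bound we express Qi's obstruction \cite{Qi22} as a test. For rational $r\in(0,1)$, take $q=(r,1-r)$, $\lambda=(0,1-r)$ and
$$J=u_1(1-v_2)+\tfrac{1-r}{r}\,v_1(1-u_2).$$
This function is non-negative, DR and balanced, with $J(\one,\zero)=1$. For $w\leq q$ we have $J(w,w)+w_2=w_1(1-w_2)/r+w_2\leq1$. Thus $\alpha+(1-r)\gamma_+\leq1$ on $\cR$, and we let $r\to0$.

Finally, Lemma~\ref{lem:hard} below and the algorithm of \cite{CGLSZ} imply $\val(\mathcal{T})\geq\chi J(\one,\zero)$ for all our tests with $\lambda=\zero$. Given any test, apply this to $J+\sum_j\lambda_j^+w_j/q_j$, and note that $\lambda_j^-w_j/q_j\geq\lambda_j^-$ for $w\leq q$. This shows $(\chi,\chi,1)\in\cR$. \qed
\end{proof}

In the regime $\gamma_-=1$ of \cite{SWXZ22}, the two bounds differ by less than $0.0064$ for every $\gamma_+$. They coincide for $\gamma_+\geq4-2\sqrt3$. For $\gamma_+=\gamma_-=\gamma$ they coincide when $\gamma\geq1/(1+\alpha_0)=(1+\sqrt3)/4$.

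\section{Inapproximability Results}\label{sec:hard}
Every test gives hard instances. We use the hiding argument of \cite{Von13,CGLSZ}. The modular function is constant on each block, so it reveals nothing about the hidden solution.

\begin{lemma}\label{lem:hard}
Let $\mathcal{T}=(q,J,\lambda)$ be a test and $\epsilon>0$. There is $c>0$ such that, for infinitely many $n$, every randomized algorithm making at most $e^{cn}$ value queries satisfies
$$\E[F(\x)+L(\x)]\leq\val(\mathcal{T})+2\epsilon$$
on some instance over a partition matroid with $n$ elements. This instance has an independent set $O$ with $J(\one,\zero)\leq f(O)\leq J(\one,\zero)+\epsilon$ and $\ell^\pm(O)=\sum_j\lambda_j^\pm$. All values of $f$ and $\ell$ are bounded independently of $n$.
\end{lemma}
\begin{proof}
We first make $J$ depend only on $w$ near the diagonal. Put $J^0(u,v)=J(w,w)$, which is DR, and let $H=J-J^0$ and $r=\|u-v\|_2$. The function $H$ vanishes on the diagonal. By balance, so does its gradient. Hence $H=\mathcal{O}(r^2)$ and $\nabla H=\mathcal{O}(r)$.

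Fix a smooth $\varphi_0:\mathbb{R}\to[0,1]$ that is $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. For $N\geq1$ put $\varphi=\varphi_0((\ln r)/N)$, with $\varphi=0$ at $r=0$. Then $\nabla\varphi=\mathcal{O}(1/(Nr))$ and $\nabla^2\varphi=\mathcal{O}(1/(Nr^2))$. So the Hessian of $J^0+\varphi H$ equals $(1-\varphi)\nabla^2J^0+\varphi\nabla^2J+\mathcal{O}(1/N)$. For a large fixed $N$, the function
$$J^*=J^0+\varphi H+\epsilon W/(k+2)^2$$
is therefore non-negative and DR. At $(\one,\zero)$ it exceeds $J$ by an amount in $[0,\epsilon]$. For $r\leq e^{-2N}$ it equals $J^{\rm ref}(w)=J(w,w)+\epsilon W(w)/(k+2)^2$.

Take $k$ blocks of size $n/k$, where all the numbers $q_jn/k$ are integers. Give block $j$ the capacity $q_jn/k$, and give each of its elements the modular weight $\lambda_jk/(q_jn)$. Let $O$ contain $q_jn/k$ uniformly random elements of each block $j$. For a set $S$, let $u_j(S)$ and $v_j(S)$ be the fractions it contains of the parts of block $j$ inside and outside $O$. Then $w(S)$ does not depend on $O$. The functions
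$$f(S)=J^*(u(S),v(S)),\qquad f^{\rm ref}(S)=J^{\rm ref}(w(S))$$
are non-negative and submodular, and $O$ has the stated values. By Hoeffding's inequality for sampling without replacement \cite{Hoe63}, a set $S$ chosen independently of $O$ has $f(S)=f^{\rm ref}(S)$ except with probability $e^{-\Omega(n)}$.

Fix the random bits of the algorithm and run it on $f^{\rm ref}$. Its queries and its output $\x$ do not depend on $O$. For small $c$, a union bound shows that the run on $f$ is identical with probability $1-o(1)$. The set $R_\x$ is also independent of $O$, and each entry of $w(R_\x)$ has variance $\mathcal{O}(1/n)$. Its mean $w(\x)$ is at most $q$, because $\x$ is feasible. Averaged over $O$, the value of the output is thus at most
$$J^{\rm ref}(w(\x))+\sum_j\lambda_jw_j(\x)/q_j+o(1)\leq\val(\mathcal{T})+2\epsilon$$
for large $n$. Now average over the random bits and fix a worst $O$. \qed
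\end{proof}

\begin{theorem}\label{thm:hard}
For every triple in $[0,1]^3\setminus\cR$ there is $\epsilon>0$ such that attaining it up to $\epsilon$, in expectation or with probability $1-o(1)$, requires $e^{\Omega(n)}$ value queries. This holds even for partition matroids.
\end{theorem}
\begin{proof}
Some test violates \eqref{eq:region}. Apply Lemma~\ref{lem:hard} to it. For small $\epsilon$, the expected output value is below the right-hand side of \eqref{eq:goal} by a positive constant. Since all values are bounded, this also excludes success with probability $1-o(1)$. \qed
\end{proof}

\begin{remark}
If $\gamma_-=1$, a test that violates \eqref{eq:region} still does so after its negative weights are set to zero. If $\gamma_+=0$, the same holds for its positive weights. So for $\gamma\in[0,1]$, the optimal coefficient of $f$ is $\alpha^*(\gamma,1)$ for non-negative $\ell$, and $\alpha^*(0,\gamma)$ for non-positive $\ell$.
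\end{remark}

\section{Conclusion}\label{sec:con}
The region $\cR$ describes exactly which guarantees of the form \eqref{eq:goal} are possible in polynomial time under down-closed constraints, and one algorithm achieves all of them. In particular, the triple $(1/e,1/e,1)$ of \cite{SWXZ22} improves to $(2\sqrt3-3,\,4-2\sqrt3,\,1)$, where neither of the first two coefficients can be raised without lowering the other. We leave open a closed form for the rest of the boundary, and whether all of $\cR$ can be attained in time polynomial in $1/\epsilon$.

\end{document}
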